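# Optimal bounds on causal influence and the exact edge of reality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harper *et al.* bounded the difference between the causal influence in a data set and in any model that fits it to within a given total variational distance. They explored the true trade-off with an evolutionary algorithm. We replace their inequality by upper and lower bounds that are attained at every admissible distance and every value of the observed influence. For Bell networks we prove a stronger, linear bound. On ideal Bell data it is smaller than theirs by a factor of more than four, and for maximal CHSH violation it coincides with the whole Pareto front. We then solve the problem with two relaxed assumptions, with influence measured by intervention, for all CHSH data with uniform settings and unbiased outcomes. The two influences trade against each other linearly. Their trade-off against goodness of fit, which appeared linear numerically, is strictly concave for isotropic data.

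---

Bell's theorem [1] shows that no locally causal model reproduces quantum correlations. A classical explanation must therefore fit the data imperfectly, use a forbidden causal link, or do some of each. Causal networks [2,3] allow one to ask how much of each is needed.

For the Clauser–Horne–Shimony–Holt (CHSH) experiment [4], the cost of each concession alone is known. Chaves *et al.* [3] and Ringbauer *et al.* [5] found the least influence between the outcomes, and Banik *et al.* [6] found the least one-sided measurement dependence. Bierhorst [7] and Brito *et al.* [8] computed the distance to the local models with the settings distribution held fixed. Tight inequalities are also known for some combinations of relaxations [9,10].

Harper *et al.* [11] treated fit and causal influence as competing objectives, and called the Pareto front the "edge of reality". Their main theorem excludes a region of the plane spanned by the two objectives. They noted that it is not tight and that no analytic method for finding the front was known. Their numerical fronts looked linear. We know of no later improvement of their theorem.

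Here we give that theorem its optimal form (Theorem 1) and strengthen it for Bell networks (Theorem 2). We also give a version that stays informative when some outcomes are rare (Proposition 1). Finally, we compute the front exactly when locality and measurement independence are relaxed together (Theorem 3).

Sections I and II introduce the models and objectives. Section III states the bounds, and Sec. IV applies them to Bell data. Section V describes the front for two relaxations, and Sec. VI discusses what remains open. The derivations are in the appendices.

## I. Causal networks for Bell tests

Alice and Bob have settings $x,y$ and outcomes $a,b$, and $\lambda$ is hidden. All variables take finitely many values. A model $M$ assigns to each node of a directed acyclic graph a distribution conditioned on its parents. We write $P$ for the resulting joint distribution.

The *Bell network* will mean the local hidden variable network with the edges $a\to b$ and $x\to\lambda$ added:
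$$
P(a,b,x,y,\lambda)=P(x)P(y)P(\lambda|x)P(a|x,\lambda)P(b|a,y,\lambda).\tag{1}
$$
This is the network behind the three-dimensional front of Ref. [11]. In all its models, $a$ is independent of $y$. As in Ref. [11], the distributions $P(x)$ and $P(y)$ are part of the model.

The general bounds also cover other networks. For example, adding $a\to b$, $\lambda\to x$ and $\lambda\to y$ to the local network allows every distribution of $(a,b,x,y)$.

## II. Measuring the relaxations

The distance of a model from the frequencies $F$ is
$$
\mathrm{TVD}(M)=\|P(a,b,x,y)-F(a,b,x,y)\|_1,
$$
and $\mathcal M_\tau$ is the set of models with $\mathrm{TVD}(M)\le\tau$. The causal influence of $a$ on $b$ is defined in Ref. [11] as
$$
C_{a\to b}(M)=\max_{a,a',y}\|P(b|a,y)-P(b|a',y)\|_1,\tag{2}
$$
where only conditions of positive probability are admitted. The same formula defines $C_{a\to b}(F)$. For fixed $y$, this is twice the contraction coefficient of Dobrushin [12]. In a general network, $y$ collects the other parents of $b$ that are not also its grandparents, and $x$ collects the remaining observed variables.

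Assume that $f^\star=\min_{a,y}F(a,y)$ is positive, and set
$$
t=\frac{\tau}{2f^\star},\qquad c=\frac12C_{a\to b}(F).
$$
The theorem of Harper *et al.* states that, for $t<1$ and $M\in\mathcal M_\tau$,
$$
|C_{a\to b}(F)-C_{a\to b}(M)|\le\frac{2\tau(4f^\star-\tau)}{f^\star(2f^\star-\tau)}=\frac{4t(2-t)}{1-t}.\tag{3}
$$
We take the definition of $f^\star$ from their appendix, where the theorem is proved. Their main text has $\min_aF(a)$ instead. Since influences lie in $[0,2]$, Eq. (3) is informative only for $t<(5-\sqrt{17})/4\approx0.219$.

## III. Optimal analytical bounds

Write $[w]_+=\max\{w,0\}$. Our first result gives the least and greatest model influence compatible with the quantities in Eq. (3).

**Theorem 1.** *For $t<1$, every $M\in\mathcal M_\tau$ satisfies*
$$
\left[\min_{0\le u\le t}\left(\frac{c-t}{1-u}-\frac{u}{1+u}\right)\right]_+
\le\frac{C_{a\to b}(M)}2\le\min\left\{1,\frac{c+2t}{1+t}\right\}.\tag{4}
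$$
*For every $f^\star\in(0,1/4]$, $c\in[0,1]$ and $t\in[0,1)$, each side is attained by some $F$ and $M$ with binary observed variables.*

The range $f^\star\le1/4$ covers every case in which $a$ and $y$ each take at least two values. For $c>t$, the minimum in Eq. (4) occurs at the smaller of $t$ and $(1-\sqrt{c-t})/(1+\sqrt{c-t})$.

Eliminating $c$ gives the sharp inequality
$$
|C_{a\to b}(F)-C_{a\to b}(M)|\le\frac{4\tau}{2f^\star+\tau}\qquad(t\le\sqrt2-1).\tag{5}
$$
This covers the whole range where Eq. (3) is informative, and is smaller by the factor $(2-t)(1+t)/(1-t)\ge2$.

The extremal models change the distribution of $a$ for just one value of $y$. A Bell network cannot do this, and a better bound results. To allow for sampling noise in the data, define
$$
\theta=\min_{a,a',y,y'}\frac{F(a,y)F(a',y')}{F(a',y)F(a,y')}\in(0,1].
$$
It equals $1$ exactly when $a$ and $y$ are independent under $F$, as they are for no-signalling data with independent settings.

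**Theorem 2.** *Suppose that $y$ takes at least two values. For every $\tau\ge0$ and every $M\in\mathcal M_\tau$ in which $a$ and $y$ are independent,*
$$
|C_{a\to b}(F)-C_{a\to b}(M)|\le\frac{\tau}{f^\star}+1-\theta.\tag{6}
$$
*For every $f^\star\in(0,1/4]$ and $0\le t\le c\le1$ with $t<1$, equality holds for some $F$ with $\theta=1$ and some model on the Bell network.*

For $\theta=1$, Eq. (6) improves on Eq. (3) by the factor $2(2-t)/(1-t)\ge4$.

Any bound expressed through $f^\star$ deteriorates as the number of outcomes grows. This can be avoided by using the whole table $F$. Let $\phi_F(\tau)$ be the minimum of $\max_{a,a',y}\|Q(b|a,y)-Q(b|a',y)\|_1$ over conditional distributions $Q$ with
$$
\|F(a,y)Q(b|a,y)-F(a,b,y)\|_1\le\tau.
$$
This is a linear program.

**Proposition 1.** *For every $F$, even with $f^\star=0$, all $M\in\mathcal M_\tau$ have $C_{a\to b}(M)\ge\phi_F(2\tau)$. On a network that allows every distribution, some $M\in\mathcal M_\tau$ has $C_{a\to b}(M)\le\phi_F(\tau)$.*

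Thus $\phi_F$ locates the unrestricted front of each data set to within a factor of two in $\tau$.

As an example, suppose that $a=b$ is uniform on $n\ge2$ values for a setting $y$ of probability $1/2$. In the program for $\phi_F(2\tau)$, the rows of $Q$ for this setting have mean error at most $4\tau$. Comparing the two most accurate rows gives $C_{a\to b}(M)\ge2-8\tau$ for every $n$. By contrast, Eq. (3) requires $\tau<1/n$.

The results of this section are proved in Appendix A.

## IV. Application to Bell data

Let $x,y\in\{0,1\}$ and $a,b\in\{\pm1\}$. Data with uniform settings and unbiased outcomes have the form
$$
F(a,b,x,y)=\frac{1+ab\,E_{xy}}{16},\qquad S=\sum_{x,y}(-1)^{xy}E_{xy},\tag{7}
$$
where $S$ is the CHSH value. This includes the ideal statistics of the whole family of photonic states used in Ref. [11]. The data are *isotropic* if $E_{xy}=(-1)^{xy}S/4$ with $S\ge0$. Maximal quantum violation gives isotropic data with $S=2\sqrt2$.

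**Corollary 1.** *For isotropic data, the least value of $C_{a\to b}(M)$ among models in $\mathcal M_\tau$ on the Bell network is $[S/2-4\tau]_+$. The same holds without the edge $x\to\lambda$.*

*Proof.* Data of the form (7) have $f^\star=1/4$, $\theta=1$ and $C_{a\to b}(F)=\max_y|E_{0y}+E_{1y}|$. Theorem 2 gives the lower bound.

To attain it, lower $E_{00}$ and $E_{10}$ by $\delta=\min\{2\tau,S/4\}$. This costs a distance $\delta/2$ and leaves the influence $S/2-2\delta$. To realize the new correlators, take a uniform sign $\lambda$ and put $a=(-1)^x\lambda$. Bob recovers $x$ from $a\lambda$ and outputs $b$ with mean $aE_{xy}$. ∎

For $S=2\sqrt2$, the lower bounds on $C_{a\to b}(M)$ compare as follows.

| $\tau$ | Ref. [11] | Theorem 1 | Theorem 2 (exact) |
|---|---|---|---|
| 0.02 | 1.088 | 1.313 | 1.334 |
| 0.08 | 0.012 | 1.026 | 1.094 |
| 0.20 | 0 | 0.415 | 0.614 |

## V. The exact edge of reality

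The front in Corollary 1 is nontrivial even for local data with $0<S\le2$. The reason is that conditioning on $a$ also reveals information about $\lambda$, so Eq. (2) responds to common causes.

Reference [11] proves its theorem for Eq. (2), but its account of the numerical search assigns zero influence to an absent edge. That property holds if $\lambda$ is averaged with its unconditioned distribution. We therefore also solve the problem for the objectives
$$
\begin{aligned}
D_{a\to b}(M)&=\max_y\Big\|\sum_\lambda P(\lambda)\big[P(b|a{=}1,y,\lambda)-P(b|a{=}{-1},y,\lambda)\big]\Big\|_1,\\
C_{x\to\lambda}(M)&=\|P(\lambda|x{=}0)-P(\lambda|x{=}1)\|_1.
\end{aligned}
$$
Both vanish for local models. The first is twice the average causal effect of Ref. [5].

Call an outcome *losing* if $ab\ne(-1)^{xy}$. For the data (7), the losing probabilities are $l_{xy}=[1-(-1)^{xy}E_{xy}]/2$, and they sum to $2-S/2$. We describe the settings of a model by two biases $s,q\in(-1,1)$:
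$$
z_{xy}=4P(x)P(y)=[1+(-1)^xs]\,[1+(-1)^yq].
$$
For $K\ge0$, define
$$
h=\sum_{x,y}[z_{xy}-1]_+,\qquad
R=1-\frac K2-\sum_{x,y}\frac{l_{xy}+[z_{xy}-1]_+}{z_{xy}},\qquad z_{\min}=\min_{x,y}z_{xy}.
$$

**Theorem 3.** *Let $F$ have the form (7) with $S>2$. Let $k_1,k_2\ge0$ and $K=k_1+k_2\le S-2$. Among models on the Bell network with $D_{a\to b}\le k_1$ and $C_{x\to\lambda}\le k_2$, the least TVD is*
$$
T(K)=\frac12\min_{s,q}\big(h+z_{\min}[R]_+\big).\tag{8}
$$
*For isotropic data, $T$ is strictly decreasing and strictly concave, and*
$$
T(K)=2s+\frac{(2+K)\,s(2+s)}{4(1+s)^2},\tag{9}
$$
*where $s$ is the unique nonnegative solution of*
$$
(1+2s)^2\left[2+\frac{2+K}{(1+s)^2}\right]=S+2.\tag{10}
$$

The proof is in Appendix B. The front depends on the two influences only through their sum, so they can be exchanged one for one. For $K\ge S-2$ an exact fit is possible.

If the settings of the model are forced to be uniform, the same proof gives the plane
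$$
D_{a\to b}+C_{x\to\lambda}+4\,\mathrm{TVD}=S-2,\tag{11}
$$
whose three corners are the values in Refs. [5–8]. In the problem as posed, a model can do better. It makes one pair of settings slightly rarer and concentrates its additional losses there.

For $S=2\sqrt2$, an optimal local model has $P(x{=}0)\approx0.533$ and $P(y{=}0)\approx0.531$. It achieves $T(0)\approx0.1943$, against $0.2071$ on the plane. Halfway along the front, $T\approx0.1004$, while the chord between the endpoints gives $0.0971$. So small a curvature is consistent with the good linear fits reported in Ref. [11].

## VI. Discussion

Theorem 1 cannot be improved using only $f^\star$, $\tau$ and the observed influence. Theorem 2 shows what the structure of a Bell network adds. Theorem 3 shows that the trade-off between two relaxed assumptions is exactly linear, while the trade-off with fit in general is not.

We have not reanalysed the measured counts of Ref. [11]. Theorems 1 and 2 apply to such counts directly. For measured frequencies $F'$ near data $F$ of the form (7), the triangle inequality places the least TVD within $\|F-F'\|_1$ of Eq. (8). We leave open the exact front for biased outcomes and for more settings.

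## Appendix A: Derivation of the bounds in Sec. III

For probability vectors, write
$$
d(p,p')=\tfrac12\|p-p'\|_1=1-\sum_b\min\{p(b),p'(b)\}.
$$
This metric is convex in each argument and at most $1$.

Let $M\in\mathcal M_\tau$ with $t<1$, and fix $y$ and $a_1\ne a_2$. For $i=1,2$, put
$$
r_i=\frac{P(a_i,y)}{F(a_i,y)},\qquad
\Delta_i(b)=\frac{P(a_i,b,y)-F(a_i,b,y)}{F(a_i,y)}.
$$
The relative masses added to and removed from row $i$ are $\alpha_i=\sum_b[\Delta_i(b)]_+$ and $\rho_i=\sum_b[-\Delta_i(b)]_+$.

Marginalization does not increase the 1-norm, and $P-F$ sums to zero. Hence the positive and negative parts of $P(a,b,y)-F(a,b,y)$ each have mass at most $\tau/2$, so
$$
\alpha_1+\alpha_2\le t,\qquad \rho_1+\rho_2\le t.\tag{A1}
$$
In particular, $r_i=1+\alpha_i-\rho_i\in[1-t,1+t]$. Every row therefore has positive probability under $P$.

Write $F_i=F(\cdot|a_i,y)$ and $P_i=P(\cdot|a_i,y)$, so that $\Delta_i=r_iP_i-F_i$. Finally, set
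$$
d_F=d(F_1,F_2),\quad d_P=d(P_1,P_2),\quad m_i=\min\{\alpha_i,\rho_i\},\quad m=m_1+m_2.
$$

The proof in Ref. [11] estimates each row separately. The following lemma treats the two rows together.

**Lemma 1.** *With this notation:*

*(i) $d_P\le(d_F+2t)/(1+t)$.*

*(ii) If $r_1,r_2\ge1$ or $r_1,r_2\le1$, then $|d_F-d_P|\le t$.*

*(iii) If $r_1>1>r_2$, then*
$$
d_F\le m+r_2d_P+1-\frac{r_2}{r_1},\qquad d_P\le m+d_F+1-\frac{r_2}{r_1}.
$$

*Proof.* Entrywise, $F_i\le(1+t)P_i+[-\Delta_i]_+$. Hence
$$
\min\{F_1,F_2\}\le(1+t)\min\{P_1,P_2\}+[-\Delta_1]_++[-\Delta_2]_+.
$$
Summing over $b$ gives $1-d_F\le(1+t)(1-d_P)+t$, which is (i).

For the other parts, we separate the mass that moves within a row from the net change of that row. Define
$$
G_i=F_i+\frac{m_i}{\alpha_i}[\Delta_i]_+-\frac{m_i}{\rho_i}[-\Delta_i]_+,
$$
with $G_i=F_i$ if $m_i=0$. This is a probability vector with $d(F_i,G_i)=m_i$.

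If $r_i\ge1$, then $m_i=\rho_i$ and $G_i\le r_iP_i$. If $r_i\le1$, then $m_i=\alpha_i$ and $G_i\ge r_iP_i$. So there is a probability vector $H_i$ with
$$
\begin{aligned}
P_i&=r_i^{-1}G_i+(1-r_i^{-1})H_i&&\text{if }r_i\ge1,\\
G_i&=r_iP_i+(1-r_i)H_i&&\text{if }r_i\le1.
\end{aligned}\tag{A2}
$$
In either case $d(G_i,P_i)\le|r_i-1|$, and thus
$$
d(F_i,P_i)\le m_i+|r_i-1|=\max\{\alpha_i,\rho_i\}.
$$
Under the hypothesis of (ii), the two maxima sum to $\alpha_1+\alpha_2$ or to $\rho_1+\rho_2$. The triangle inequality and Eq. (A1) prove (ii).

Under the hypothesis of (iii), Eq. (A2) gives $d(G_1,P_1)\le1-1/r_1$ and $d(G_2,P_2)\le1-r_2$. By Eq. (A2) and convexity,
$$
\begin{aligned}
d(G_1,G_2)&\le r_2\,d(G_1,P_2)+1-r_2\le r_2d_P+1-\frac{r_2}{r_1},\\
d_P&\le\frac{d(G_1,P_2)}{r_1}+1-\frac1{r_1}\le\frac{d(G_1,G_2)}{r_1}+1-\frac{r_2}{r_1}.
\end{aligned}
$$
Both claims follow from $|d(G_1,G_2)-d_F|\le m$. ∎

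Up to exchanging the rows, cases (ii) and (iii) are exhaustive. We can now prove the general bound.

*Proof of Theorem 1.* The upper bound follows by applying Lemma 1(i) to every pair of rows.

For the lower bound, choose a pair with $d_F=c$. In case (ii), $d_P\ge c-t$, which is the expression in Eq. (4) at $u=0$.

In case (iii), $m=\rho_1+\alpha_2$. Put $u=t-m$. Equation (A1) gives $0<r_1-1\le u$ and $1-r_2\le u$, so $u\in[0,t]$. Since $c-m-1\le0$,
$$
d_P\ge\frac{c-m-1}{r_2}+\frac1{r_1}
\ge\frac{c-m-1}{1-u}+\frac1{1+u}
=\frac{c-t}{1-u}-\frac u{1+u}.
$$
As $C_{a\to b}(M)\ge2d_P\ge0$, this proves Eq. (4).

It remains to attain the bounds. Let $x$ be an independent uniform bit. On $y=1$, let $P=F$, give each value of $a$ the mass $1/2-f^\star\ge f^\star$, and make $b$ constant. On $y=0$, we specify tables with rows $a$ and columns $b$.

For the upper bound, put $t'=\min\{t,1-c\}$ and take
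$$
F=f^\star\begin{pmatrix}1-c-t'&c+t'\\1-t'&t'\end{pmatrix},\qquad
P=f^\star\begin{pmatrix}1-c-t'&c+2t'\\1-t'&0\end{pmatrix}.
$$
The distance is $2f^\star t'\le\tau$, and $d_F=c$. Moreover $d_P=(c+2t')/(1+t')$, which equals the right side of Eq. (4).

For the lower bound, put $t'=\min\{t,c\}$, let $0\le u\le t'$, and take
$$
F=f^\star\begin{pmatrix}1&0\\1-c&c\end{pmatrix},\qquad
P=f^\star\begin{pmatrix}1&u\\1-c+t'-u&c-t'\end{pmatrix}.\tag{A3}
$$
Again the distance is $2f^\star t'$ and $d_F=c$. Now
$$
d_P=\left|\frac{c-t'}{1-u}-\frac u{1+u}\right|.
$$
If $t\ge c$, then $u=0$ gives $d_P=0$. Otherwise the expression inside the absolute value is continuous in $u$ and positive at $u=0$. Choose its minimizer if the minimum is nonnegative, and one of its zeros if not. In each case $d_P$ equals the left side of Eq. (4). ∎

*Proof of Eq. (5).* Write $c'=C_{a\to b}(M)/2$. The upper bound in Eq. (4) gives $c'-c\le2t/(1+t)$, and equality is attainable at $c=0$. The lower bound gives, for some $u\in[0,t]$,
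$$
c-c'\le c-(1-u)c'\le t+\frac{u(1-u)}{1+u}.
$$
The last fraction increases on $[0,\sqrt2-1]$. For $t\le\sqrt2-1$, the right side is therefore at most its value $2t/(1+t)$ at $u=t$. ∎

In a Bell network, reweighting two rows also changes the rows for the other values of $y$. That change counts towards the distance.

*Proof of Theorem 2.* The bound is trivial for $t\ge1$, so assume $t<1$. It suffices to show that $2|d_F-d_P|\le2t+1-\theta$ for each pair of rows. Case (ii) of Lemma 1 gives this at once. In case (iii),
$$
2|d_F-d_P|\le2m+2(1-r_2/r_1).\tag{A4}
$$

Choose $y'\ne y$ and put $r_i'=P(a_i,y')/F(a_i,y')>0$. Independence of $a$ and $y$ under $P$ implies
$$
\frac{r_2}{r_1}=\frac{F(a_1,y)F(a_2,y')}{F(a_2,y)F(a_1,y')}\,\frac{r_2'}{r_1'}
\ge\theta\,\min\{1,r_2'\}\,\min\{1,1/r_1'\}.
$$
For numbers in $[0,1]$ we have $1-\prod_jp_j\le\sum_j(1-p_j)$. Hence
$$
1-r_2/r_1\le1-\theta+|r_1'-1|+|r_2'-1|.
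$$
Also $1-r_2/r_1\le r_1-r_2$, and $2m+r_1-r_2=\sum_i(\alpha_i+\rho_i)$. Using each estimate of $1-r_2/r_1$ once in Eq. (A4) gives
$$
2|d_F-d_P|\le\sum_{i=1}^2\big(\alpha_i+\rho_i+|r_i'-1|\big)+1-\theta.
$$

Row $(a_i,y)$ contributes at least $f^\star(\alpha_i+\rho_i)$ to $\|P(a,b,y)-F(a,b,y)\|_1$. Row $(a_i,y')$ contributes at least $f^\star|r_i'-1|$. These four rows are distinct, so the sum is at most $\tau/f^\star=2t$.

For equality, use Eq. (A3) with $u=0$. There $a$ is uniform and independent of $y$ under both $F$ and $P$. Thus $\theta=1$, the Bell network realizes $P$, and the influence drops by $2t$. ∎

*Proof of Proposition 1.* Given $M\in\mathcal M_\tau$, set $Q(b|a,y)=P(b|a,y)$ whenever $P(a,y)>0$. Fill each remaining row by copying such a row with the same $y$. If there is none, use the uniform distribution. The objective of the linear program then equals $C_{a\to b}(M)$, and
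$$
\|F(a,y)Q(b|a,y)-F(a,b,y)\|_1\le\|F(a,y)-P(a,y)\|_1+\|P(a,b,y)-F(a,b,y)\|_1\le2\tau.
$$

Conversely, let $Q$ attain $\phi_F(\tau)$. Take $P=F(a,y)Q(b|a,y)F(x|a,b,y)$, choosing undefined conditionals arbitrarily. Its distance from $F$ is at most $\tau$, and its influence is at most $\phi_F(\tau)$. ∎

## Appendix B: Derivation of the front in Sec. V

We first determine how rarely a model can lose. Write $l'_{xy}$ for its losing probability given $(x,y)$.

**Lemma 2.** *Fix any settings distribution $P(x)P(y)$ of full support. Every model on the Bell network satisfies*
$$
\sum_{x,y}l'_{xy}\ge1-\frac{D_{a\to b}+C_{x\to\lambda}}2.\tag{B1}
$$
*Conversely, suppose that $l'_{xy},k_1,k_2\ge0$ and $\sum l'_{xy}=1-(k_1+k_2)/2$. Then some model has these losing probabilities, unbiased outcomes for every $(x,y)$, $D_{a\to b}=k_1$ and $C_{x\to\lambda}=k_2$.*

Equation (B1) combines the single-edge inequalities of Refs. [5,6], and its proof adapts the pointwise estimate in Ref. [10]. The construction uses the standard decomposition of CHSH correlations [7] and a winning strategy from Ref. [5].

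*Proof.* Put $\mu_x=P(\lambda|x)$ and $\delta=\mu_0-\mu_1$, suppressing the argument $\lambda$. Then $2P(\lambda)=\mu_0+\mu_1+s\delta$.

Let $A_x\in[-1,1]$ be the mean of $a$ given $(x,\lambda)$. Write the mean of $b$ given $(a,y,\lambda)$ as $U_y+aV_y$, where $|U_y|+|V_y|\le1$. The correlators of the model are $\sum_\lambda\mu_x(A_xU_y+V_y)$, and
$$
D_{a\to b}=2\max_y\Big|\sum_\lambda P(\lambda)V_y\Big|.
$$
With $W_\pm=\mu_0A_0\pm\mu_1A_1$, the CHSH value of the model is
$$
4-2\sum_{x,y}l'_{xy}=2\sum_\lambda P(\lambda)V_0+\sum_\lambda\big(W_+U_0-s\delta V_0+W_-U_1+\delta V_1\big).
$$

Each bracket is affine in $(A_0,A_1)$, so it suffices to bound it for $A_0,A_1=\pm1$. In that case $|W_+|$ and $|W_-|$ are $\mu_0+\mu_1$ and $|\delta|$ in some order. Both are at least $|\delta|$, so the bracket is at most
$$
|W_+|+|W_-|=\mu_0+\mu_1+|\delta|.
$$
The CHSH value is therefore at most $D_{a\to b}+2+C_{x\to\lambda}$, which is Eq. (B1).

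For the converse, let $\lambda$ contain a uniform sign $\xi$ and a label selecting one of the following strategies. The sign and label are independent of each other and of the settings.

1. With probability $l'_{x_0y_0}$, use a deterministic local strategy that loses only at $(x_0,y_0)$, and multiply both outputs by $\xi$.
2. With probability $k_1/2$, put $a=(-1)^x\xi$. Bob outputs $a$ if $y=0$ and $\xi$ if $y=1$.
3. With probability $k_2/2$, let $\lambda$ also record $x$. Put $a=\xi$ and $b=(-1)^{xy}\xi$.

The last two strategies never lose. Only the second contributes to $D_{a\to b}$, and it contributes $k_1$. Only the third contributes to $C_{x\to\lambda}$, and it contributes $k_2$. The sign $\xi$ makes all outcomes unbiased. ∎

We now find the cheapest way to reach the losses required by Eq. (B1).

*Proof of Theorem 3.* Write $J(s,q)=h+z_{\min}[R]_+$. At the origin, $R=(S-2-K)/2\ge0$ and $J=R\le1$. Everywhere, $J\ge h\ge2\max\{|s|,|q|\}$. The continuous function $J$ therefore attains its minimum in $|s|,|q|\le1/2$, and $T(K)\le1/2$.

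*Lower bound.* A model that gives some setting probability zero has $\mathrm{TVD}\ge1$. We may thus assume that all $z_{xy}>0$. Define
$$
e_{xy}=4\sum_{a,b}[P(a,b,x,y)-F(a,b,x,y)]_+,
$$
so that $\sum e_{xy}=2\,\mathrm{TVD}(M)$.

Comparing total masses at $(x,y)$ gives $e_{xy}\ge[z_{xy}-1]_+$. Comparing losing masses gives $e_{xy}\ge z_{xy}l'_{xy}-l_{xy}$. By Lemma 2,
$$
1-\frac K2\le\sum_{x,y}\frac{l_{xy}+e_{xy}}{z_{xy}}
\le\sum_{x,y}\frac{l_{xy}+[z_{xy}-1]_+}{z_{xy}}+\frac{2\,\mathrm{TVD}(M)-h}{z_{\min}}.
$$
Together with $2\,\mathrm{TVD}(M)\ge h$, this gives $2\,\mathrm{TVD}(M)\ge J(s,q)$.

*Attainment.* Some minimizer of $J$ has $R\ge0$. Indeed, if a minimizer has $R<0$, scale $(s,q)$ towards the origin until $R=0$. Scaling amounts to replacing each setting, independently and with a fixed probability, by a uniform bit. It cannot increase $h$, which is twice the 1-norm distance of the settings distribution from the uniform one. So it does not increase $J$.

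At such a minimizer, put $e_{xy}=[z_{xy}-1]_+$, and add $z_{\min}R$ at one pair where $z_{xy}=z_{\min}$. The numbers $l'_{xy}=(l_{xy}+e_{xy})/z_{xy}$ are nonnegative and sum to $1-K/2$. Lemma 2 realizes them with influences $k_1$ and $k_2$.

Relative to $F$, each of the two losing outcomes at $(x,y)$ gains probability $e_{xy}/8$. Each winning outcome changes by $(z_{xy}-1-e_{xy})/8\le0$. Hence $2\,\mathrm{TVD}(M)=\sum e_{xy}=J$, which proves Eq. (8).

*Isotropic data.* Put $\ell=2-S/2\ge0$, so that every $l_{xy}=\ell/4$. By symmetry, take a minimizer with $0\le q\le s\le1/2$. For $0\le q\le s<1$ we have $z_{\min}=z_{11}$, $z_{10}\le1$ and
$$
\sum_{x,y}\frac{l_{xy}}{z_{xy}}=\frac{\ell}{z_{00}z_{11}}.
$$

Write $z_{00}=1+2w$ at the minimizer, so that $0\le w\le5/8$. Vary $s$ along the arc on which $z_{00}$ is fixed and $0\le q\le s<1$. This arc contains the point $s=w$, $q=w/(1+w)$. Along it,
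$$
z_{01}=1+2(s-w),\qquad z_{11}=z_{00}-2(s+q).
$$
Since $dq/ds=-(1+q)/(1+s)\ge-1$, the weight $z_{11}$ is nonincreasing in $s$.

For $s\le w$, substitution gives
$$
J=2w+\left[z_{11}\left(\frac1{z_{00}}-\frac K2\right)-\frac{\ell}{z_{00}}\right]_+.
$$
This is nonincreasing in $s$. (If the coefficient of $z_{11}$ is negative, the positive part vanishes.)

For $s\ge w$, we have $h=2s$ and $z_{11}(z_{00}^{-1}+z_{01}^{-1})=2(1-s)/z_{00}$. Thus
$$
J=\max\left\{2s,\;2s+\frac{S/2-2s}{z_{00}}-\left(1+\frac K2\right)z_{11}\right\}.
$$
Both entries are nondecreasing in $s$, because $z_{00}\ge1$.

The minimum along the arc is therefore attained at $s=w$. There $z_{00}=1+2s$ and $z_{11}=(1-s)/(1+s)$. It follows that $T(K)=\min_{0\le s<1}\max\{s,g_K(s)\}$, where
$$
g_K(s)=s+\frac{S-4s}{4(1+2s)}-\frac{(2+K)(1-s)}{4(1+s)}.
$$

Differentiating,
$$
2(1+2s)^2g_K'(s)=2(1+2s)^2+(2+K)\left(\frac{1+2s}{1+s}\right)^2-(S+2).
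$$
The right side is strictly increasing for $s\ge0$. It equals $K+2-S\le0$ at $s=0$ and is positive at $s=1/4$. So $g_K$ has a unique minimizer $s_K\in[0,1/4)$, given by Eq. (10).

Eliminating $S$ with Eq. (10) turns $g_K(s_K)$ into the right side of Eq. (9), which is at least $s_K$. Hence
$$
T(K)=g_K(s_K)=\min_{0\le s<1}g_K(s).
$$

For fixed $s$, the function $g_K(s)$ is affine and strictly decreasing in $K$, so $T$ is strictly decreasing. By Eq. (10), different values of $K$ have different minimizers. For $K=\eta K_1+(1-\eta)K_2$ with $K_1\ne K_2$ and $0<\eta<1$, we conclude that
$$
T(K)=\eta\,g_{K_1}(s_K)+(1-\eta)\,g_{K_2}(s_K)>\eta\,T(K_1)+(1-\eta)\,T(K_2).
$$
Thus $T$ is strictly concave. ∎
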